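# Instance-optimal learning of linear dynamical systems under adversarial corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a linear dynamical system can be learned from one trajectory after an adversary has replaced an $\epsilon$-fraction of the states, and we answer this system by system. The error caused by the outliers is of order $\epsilon\sqrt{D/\lambda}$. Here $\lambda$ is the smallest eigenvalue of the controllability Gramian, and $D$ is the distance from the system matrix to $\pm I$, capped at one. We give an estimator that attains this bound against an adaptive adversary, without mixing and without knowing $\epsilon$. We prove a matching lower bound at every system with bounded powers, up to logarithmic factors and the horizon of the Gramian. Both bounds follow from a characterization, in terms of two-time marginals, of the pairs of systems that an adversary can confuse. For stable systems the contamination term is attained in polynomial time, up to a factor $\log(1/\epsilon)$.

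## 1 Introduction

For i.i.d. data the limits of robust estimation are well understood. An adversary who replaces an $\epsilon$-fraction of a large sample can confuse two distributions precisely when their total variation distance is $O(\epsilon)$. The optimal error at a given parameter is therefore the diameter of a total variation ball, and minimum distance estimators attain it (Donoho and Liu, 1988; Chen et al., 2016). This description fails for dependent data, because a replaced observation must remain compatible with its past and its future. We find the correct description for linear dynamical systems.

**Learning linear dynamical systems (LDS).** An unknown $A^*\in\mathbb R^{n\times n}$ generates the states
$$x_0=0,\qquad x_{t+1}=A^*x_t+\eta_{t+1},\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I).\tag{1.1}$$
For a matrix $A$, put
$$\Gamma_t(A)=\sum_{j=0}^{t-1}A^j(A^j)^\top,\qquad \lambda_t(A)=\lambda_{\min}(\Gamma_t(A)),\qquad D(A)=\min\{1,\|A-I\|_2,\|A+I\|_2\}.$$
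Without outliers, the error of least squares is governed by $\lambda_t\ge1$, and no mixing is needed (Simchowitz et al., 2018).

**Our setting.** We observe $\tilde x_1,\dots,\tilde x_T$, which differ from $x_1,\dots,x_T$ at no more than $\epsilon T$ times. Ruwanpathirana and Tyagi (2026) studied this model when $A^*$ is $k$-sparse, $J(A^*)=\sum_{i\ge0}\|(A^*)^i\|_2$ is finite, and the corrupted times are chosen obliviously. Up to logarithms, their group lasso has Frobenius error $J\sqrt{k/T}+\sqrt{n\epsilon}$, provided that $\epsilon\lesssim J^{-4}k^{-2}$. By analogy with regression, they expect the correct dependence on $\epsilon$ to be linear. We ask for the optimal error at each individual $A^*$.

### 1.1 Our contributions

1. We construct an estimator which, for all $\epsilon$ below a universal constant, satisfies
$$\|\widehat A-A^*\|_F\lesssim\frac{1}{\sqrt{\lambda_{m/2}(A^*)}}\left(\sqrt{\frac HT}+\epsilon\sqrt{D(A^*)}\right).\tag{1.2}$$
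Here $H$ is the entropy of the model class and $m\asymp T/H$ (Theorem 1). For $k$-sparse systems of polynomial growth, $H$ equals $k$ up to a logarithm. The same estimator is instance-optimal for every metric loss, up to a constant factor in $\epsilon$ and a factor $O(H)$ in $T$.

2. We prove a lower bound of the form (1.2) at every marginally stable system. It also holds for an oblivious adversary (Theorem 2).

3. For arbitrary matrices $A$ and $B$, we determine up to a logarithmic factor how many corruptions make them indistinguishable (Theorem 3).

4. For stable systems, we attain the contamination term of (1.2) in polynomial time, up to a factor $\log(1/\epsilon)$ (Theorem 4).

The table lists some of the resulting optimal rates, in fixed dimension and up to logarithms. Here $R_\phi$ is the planar rotation by $\phi\le\pi/2$, and $1/T\le\gamma\le1/2$.

| $A^*$ | Sampling error | Contamination error |
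|---|---|---|
| $0$ | $1/\sqrt T$ | $\epsilon$ |
| $(1-\gamma)I$ | $\sqrt{\gamma/T}$ | $\epsilon\gamma$ |
| $(1-\gamma)R_\phi$ with $\phi\ge\gamma$ | $\sqrt{\gamma/T}$ | $\epsilon\sqrt{\gamma\phi}$ |
| $R_\phi$ | $1/T$ | $\epsilon\sqrt{\phi/T}$ |
| $I$ | $1/T$ | absorbed in the sampling error |

Long memory therefore helps against outliers, and it can help much more than the regression analogy predicts (Remark 2).

### 1.2 Related work

**Learning from corrupted states.** The closest work is Ruwanpathirana and Tyagi (2026). Bhatia et al. (2016) treat scalar autoregressions with oblivious additive outliers. Kanakeri and Mitra (2025) use many independent trajectories. Chen et al. (2022) filter a known system whose observations are corrupted at random times.

**Attacks on the process noise.** In Kim and Lavaei (2026a,b), the attack enters the dynamics and propagates. Remark 2 shows that adding a sparse term to the noise can cost far more than replacing states.

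**Robustness for time series.** Künsch (1984) and Martin and Yohai (1986) study infinitesimal contamination of autoregressions. Boente et al. (1987) use Hamming-type neighbourhoods of sample paths to define qualitative robustness. Lecestre (2023) gives robust risk bounds for ergodic Markov processes. To our knowledge, neither the rate (1.2) nor a characterization like Theorem 3 was known.

**Techniques.** Our selection rule follows the minimum distance method of Yatracos (1985), and our two-point benchmark follows Cai and Low (2015). Transport with Hamming cost goes back to Ornstein (1973). Marton (1996) bounds it by relative entropy for contracting chains. Our coupling fills in midpoints, as in Lévy's construction of Brownian motion and the dyadic scheme of Komlós et al. (1975).

### 1.3 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The law of the next $m$ states of system $A$ started at $x$ is $P^m_{A,x}$, and $P_A^m=P_{A,0}^m$. The $\ell$-step kernel is $Q_A^\ell(x)=\mathcal N(A^\ell x,\Gamma_\ell(A))$. For two sequences of states, $d_H$ counts the times at which they differ.

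A *dyadic* number is one of $1,2,4,\dots$. Unless another matrix is indicated, $\Gamma_t$, $\lambda_t$ and $D$ refer to $A$. The letters $c,C$ denote positive universal constants, sufficiently small and sufficiently large respectively, and $\lesssim$ hides such a constant.

## 2 A robust estimator based on Hamming transport

**Definition 1.** Systems $A$ and $B$ are *confusable*, written $A\sim_{m,\epsilon}B$, if some coupling $(X,Y)$ of $P_A^m$ and $P_B^m$ satisfies $\mathbb P(d_H(X,Y)>\epsilon m)\le1/4$.

Suppose that $A\sim_{T,\epsilon}B$. An adversary who sees $X$ can sample $Y$ and display it whenever the budget allows. The observed law is then within total variation $1/4$ of a clean trajectory of $B$. Hence, for every metric $\mathcal L$ and every estimator,
$$\text{the error is at least }\tfrac12\mathcal L(A,B)\text{ with probability at least }\tfrac38,\text{ under }A\text{ or under }B.\tag{2.1}$$
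The best that an estimator can do is therefore to return a system confusable with the truth. We aim for this directly.

Fix a finite set $\mathcal M$ of candidate matrices and a window length $m\le T/4$. For $r\in\{1,\dots,m\}$, let $W_r(B,B';x)$ be the optimal transport cost between $P^m_{B,x}$ and $P^m_{B',x}$ for the metric $\min\{1,d_H/r\}$. For $B\ne B'$, duality (Lemma 1) gives a function $f=f_{r,B,B',x}$ with values in $[0,1]$ that is $1$-Lipschitz for this metric and satisfies
$$P^m_{B,x}f-P^m_{B',x}f\ \ge\ W_r(B,B';x)-0.01.\tag{2.2}$$
We choose $f_{r,B',B,x}=1-f_{r,B,B',x}$. The map $x\mapsto P^m_{B,x}$ is Lipschitz in total variation, so we may take $f$ constant in $x$ on the cells of a fine grid. This ensures measurability.

Let $N=m(\lfloor T/m\rfloor-1)\ge T/2$. For a sequence $y$ with $y_0=0$, define
$$Z_r(B,B';y)=\frac1N\sum_{t=0}^{N-1}\Big[P^m_{B,y_t}f_{r,B,B',y_t}-f_{r,B,B',y_t}(y_{t+1},\dots,y_{t+m})\Big].$$

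**Algorithm 1.**

1. Say that $B\in\mathcal M$ *passes at level $r$* if $Z_r(B,B';\tilde x)\le0.02$ for all $B'\in\mathcal M\setminus\{B\}$.
2. Let $\hat r(B)$ be the least $r\in\{1,\dots,m+1\}$ such that $B$ passes at every level in $[r,m]$.
3. Return a minimizer $\widehat A$ of $\hat r$.

The algorithm does not use $\epsilon$.

## 3 Error bounds for every system

**Assumption 1 (Adversary).** The adversary sees $A^*$ and the whole trajectory, and then replaces at most $\epsilon T$ states by arbitrary vectors.

We call an adversary *oblivious* if it fixes the set of times it may alter independently of the trajectory. This is the model of Ruwanpathirana and Tyagi (2026).

**Assumption 2 (Model class).** We have $A^*\in\mathcal A$. For some $\delta\in(0,0.1]$, the finite set $\mathcal M\subset\mathcal A$ contains, for each $A\in\mathcal A$, a matrix $A'$ with $\mathrm{TV}(P_A^T,P_{A'}^T)\le\delta$. We put $H=\log(|\mathcal M|T/\delta)$.

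**Remark 1.** Let $\mathcal A$ consist of the $k$-sparse matrices with $\|A^t\|_2\le M$ for $0\le t\le T$. Then
$$\mathrm{KL}(P_A^T\|P_B^T)=\tfrac12\sum_{t<T}\|(A-B)\Gamma_t^{1/2}\|_F^2\le T^2M^2\|A-B\|_F^2.$$
A Frobenius net of radius $\delta/(TM)$ thus gives $H\lesssim k\log(nTM/\delta)$. Since $M$ enters only logarithmically, unit roots and Jordan blocks are allowed.

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold, and let $T\ge CH$. Run Algorithm 1 with the largest dyadic $m\le T/(2\cdot10^4H)$. With probability at least $1-2\delta$:*

*(i) $\widehat A\sim_{m,600\epsilon}A^*$;*

*(ii) if $\epsilon\le c$, then (1.2) holds.*

By (2.1), part (i) is an optimality statement for every metric loss at once. Take any competing estimator that receives $m$ states at contamination level $600\epsilon$. Even if it knows that the truth is $A^*$ or one least favourable alternative in $\mathcal A$, it cannot improve on our guarantee by more than a factor two. The dimension affects only the length $m$ in this comparison, and never the contamination level.

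Since $\lambda_t\ge1$ and $D\le1$, part (ii) always gives $\sqrt{H/T}+\epsilon$. This is the linear dependence anticipated by Ruwanpathirana and Tyagi, obtained here with a different estimator.

To state the lower bound, let $\nu_\ell(A)=\|\Gamma_\ell^{-1/2}A^\ell\Gamma_\ell^{1/2}\|_F$. Define
$$K=\min\{\ell\text{ dyadic}:\ \ell\ge\epsilon^2m\ \text{ or }\ \nu_\ell(A)\le\epsilon^2\},\qquad \Lambda(A,m,\epsilon)=\log_2(2K).$$
For dyadic $m$ we always have $\Lambda\le\log_2(2m)$. If $J=J(A)<\infty$, then $\Gamma_\infty\preceq J^2I$ and $A\Gamma_\infty A^\top=\Gamma_\infty-I$, so
$$A^t\Gamma_\infty(A^t)^\top\preceq e^{-t/J^2}\Gamma_\infty.\tag{3.1}$$
In that case $\nu_\ell^2\le nJ^2e^{-\ell/J^2}$, and $\Lambda\lesssim\log(2J)+\log\log(n/\epsilon)$ uniformly in $m$.

**Theorem 2 (Lower bound).** *Let $T\ge C$ be dyadic, let $\epsilon\le c$, and let $A$ be any matrix with $\rho(A)\le1$. Put $\Lambda=\Lambda(A,T,\epsilon)$ and*
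$$\chi=\min\Big\{\max_{0\le t\le T}\|A^t\|_2,\ \sqrt n+\|A\|_2\Big\}.$$
*There is a matrix $B\sim_{T,\epsilon}A$ with*
$$\|B-A\|_2\ \ge\ \frac{c}{\sqrt{\lambda_{2T}(A)}}\left(\frac1{\sqrt T}+\frac{\epsilon\sqrt{D(A)}}{\chi\,\Lambda^{3/2}}\right).$$
*If $\Lambda^{3/2}$ is replaced by $\log^2T$, then $B$ can be chosen so that (2.1) holds for oblivious adversaries.*

We have $\chi=1$ whenever $\|A\|_2\le1$. Apart from $\chi\Lambda^{3/2}$, the contamination terms of Theorems 1 and 2 differ only in the horizon of the Gramian. If $A$ has an eigenvalue inside the open unit disc, then $\lambda_t$ converges, and this difference vanishes as $m\to\infty$. The alternative $B$ need not be sparse. For a constrained class, the matching statement is Theorem 1(i).

**Remark 2 (The reduction to regression loses a factor $D^{-1/2}$).** Ruwanpathirana and Tyagi write $\tilde x_{t+1}=A^*\tilde x_t+\eta_{t+1}+u_t$, where at most $2\epsilon T$ of the $u_t$ are nonzero. No guarantee that rests on this relation alone can beat $\epsilon/\sqrt{\lambda_T}$.

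To see this, let $v$ be a unit bottom eigenvector of $\Gamma_T(A)$, and let $B=A+\epsilon\lambda_T^{-1/2}vv^\top$. Along a clean trajectory of $A$, couple $x_{t+1}-Bx_t$ maximally with a fresh standard Gaussian, given the past. Each step fails with probability at most $\frac12\mathbb E\|(A-B)x_t\|_2\le\epsilon/2$. So with probability at least $3/4$, the trajectory also satisfies the relation for $B$.

The loss matters for a finely sampled system $A^*=I+hF$ with $F$ Hurwitz, where $D\asymp h$ and $\lambda_\infty\asymp1/h$. The reduction gives an error of order $\epsilon/\sqrt h$ in $F$. Theorem 1 gives $O(\epsilon)$ for long trajectories, uniformly in $h$.

Theorems 1(ii) and 2 rest on an explicit description of confusability. Define the *lag-$\ell$ discrepancy* by
$$\mu_{\ell,m}(A,B)^2=\big\|\Gamma_\ell^{-1/2}(B^\ell-A^\ell)\Gamma_m^{1/2}\big\|_F^2+\big\|\Gamma_\ell^{-1/2}\Gamma_\ell(B)\Gamma_\ell^{-1/2}-I\big\|_F^2.$$
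We call the two norms its *mean part* and its *covariance part*.

**Theorem 3 (Two-time marginals decide confusability).** *Let $A,B$ be arbitrary, let $m\ge C$ be dyadic, and let $\epsilon\le c$.*

*(a) If $A\sim_{m,\epsilon}B$, then $\mu_{\ell,m/2}\le C(\epsilon+\sqrt{\ell/m})$ for all $1\le\ell\le cm$.*

*(b) If $\mu_{\ell,m}\le c(\epsilon/\Lambda+\sqrt{\ell/m})$ for all dyadic $\ell\le K$, then $A\sim_{m,\epsilon}B$.*

*(c) If $\mu_{\ell,m}\le c\epsilon/\log^{3/2}m$ for all dyadic $\ell\le m$, then there are oblivious attacks on $P_A^m$ and $P_B^m$, each with budget $\epsilon m$, whose outputs are within total variation $1/4$.*

The proof of Theorem 1(ii) shows that, for the Frobenius norm, the informative lag is $\ell\approx1/D$. This leads to an efficient estimator.

**Theorem 4 (Polynomial time).** *Let Assumption 1 hold, and suppose that $\epsilon\in(0,c]$ and $J\ge J(A^*)$ are given. If $T\ge(nJ\log(2/\delta)/\epsilon)^C$, then a polynomial-time algorithm returns, with probability at least $1-\delta$, a matrix satisfying*
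$$\|\widehat A-A^*\|_F\lesssim\epsilon\log(1/\epsilon)\sqrt{D(A^*)/\lambda_\infty(A^*)}.$$

**Remark 3.** Algorithm 1 is not efficient, and we do not know whether (1.2) is attainable in polynomial time without stability. We also leave open whether the factor $\Lambda$ in Theorem 3(b) is necessary.

The proofs are in the appendices. Their main steps are as follows.

1. Subtracting two independent copies of a coupling removes the initial state. Every window is therefore at least half as informative as one started at zero (Lemma 5). This replaces mixing.
2. One corrupted state affects only two pairs $(x_t,x_{t+\ell})$, however large $\ell$ is. Every lag thus gives a robust test, which proves Theorem 3(a).
3. Conversely, we couple two paths by repeatedly sampling midpoints. A failure at lag $\ell$ costs $2\ell$ states, but there are only $m/(2\ell)$ chances to fail (Lemma 8).
4. Unless $A$ is close to a multiple of $I$, the hard alternative in Theorem 2 is a rank-one change of coordinates (Lemma 7).

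## References

- K. Bhatia, P. Jain, P. Kamalaruban and P. Kar (2016). Efficient and consistent robust time series analysis. arXiv preprint.
- G. Boente, R. Fraiman and V. Yohai (1987). Qualitative robustness for stochastic processes. *Ann. Statist.* 15.
- T. Cai and M. Low (2015). A framework for estimation of convex functions. *Statist. Sinica* 25.
- M. Chen, C. Gao and Z. Ren (2016). A general decision theory for Huber's $\epsilon$-contamination model. *Electron. J. Stat.* 10.
- S. Chen, F. Koehler, A. Moitra and M. Yau (2022). Kalman filtering with adversarial corruptions. *STOC*.
- L. Devroye, A. Mehrabian and T. Reddad (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.* 48.
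- D. Donoho and R. Liu (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.
- V. Kanakeri and A. Mitra (2025). Outlier-robust linear system identification under heavy-tailed noise. *L4DC*.
- J. Kim and J. Lavaei (2026a). System identification under noise and attack regimes: agnostic and composite robustness. arXiv:2602.07288.
- J. Kim and J. Lavaei (2026b). Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes. arXiv:2603.27586.
- J. Komlós, P. Major and G. Tusnády (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.
- H. Künsch (1984). Infinitesimal robustness for autoregressive processes. *Ann. Statist.* 12.
- A. Lecestre (2023). Robust estimation for ergodic Markovian processes. arXiv:2307.03666.
- R. Martin and V. Yohai (1986). Influence functionals for time series. *Ann. Statist.* 14.
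- K. Marton (1996). Bounding $\bar d$-distance by informational divergence. *Ann. Probab.* 24.
- D. Ornstein (1973). An application of ergodic theory to probability theory. *Ann. Probab.* 1.
- A. K. Ruwanpathirana and H. Tyagi (2026). RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.
- M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht (2018). Learning without mixing. *COLT*.
- C. Villani (2003). *Topics in Optimal Transportation*. AMS.
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## A Technical tools

We freely use maximal couplings, the chain rule for relative entropy, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Lemma 1 (Kantorovich–Rubinstein; Villani, 2003, Theorem 1.14).** *Let $d\le1$ be a lower semicontinuous metric on a Polish space. The minimum of $\mathbb E\,d(X,Y)$ over couplings of $P$ and $Q$ equals $\sup_f(Pf-Qf)$, taken over universally measurable $f$ with values in $[0,1]$ that are $1$-Lipschitz for $d$.*

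**Lemma 2.** *Let $P=\mathcal N(p,\Sigma)$ and $Q=\mathcal N(q,\Sigma')$ be nondegenerate. Put $a=\|\Sigma^{-1/2}(p-q)\|_2$ and $b=\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$. Then $\mathrm{TV}(P,Q)\ge c\min\{1,a+b\}$. If $b\le1/2$, then $\mathrm{KL}(P\|Q)\le a^2+b^2$.*

*Proof.* Devroye et al. (2018, Theorem 1.1) show that
$$t_0:=\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\ge\min\{1,b\}/100.$$
Taking the difference of two independent samples gives $t_0\le2\,\mathrm{TV}(P,Q)$. Hence $\mathrm{TV}(P,\mathcal N(q,\Sigma))\le3\,\mathrm{TV}(P,Q)$, and the left side is at least $c\min\{1,a\}$. The second claim follows from the Gaussian formula for $\mathrm{KL}$, since $\Sigma'\succeq\Sigma/2$ and $\log(1+z)-z/(1+z)\le2z^2$ for $|z|\le1/2$. ∎

**Lemma 3.** *Let $G$ be a centered Gaussian vector with $\mathbb E\|G\|_2^2=\sigma^2>0$. Then $\mathbb P(\|G\|_2\le r)\le2r/\sigma$, and $\mathbb Ee^{s\|G\|_2^2}\le e^{2s\sigma^2}$ for $0\le s\le1/(4\sigma^2)$.*

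*Proof.* We have $\mathbb Ee^{s\|G\|_2^2}=\prod_i(1-2s\sigma_i^2)^{-1/2}$, where the $\sigma_i^2$ are the eigenvalues of the covariance. This gives the second claim. At $s=-1/(2r^2)$ the product is at most $r/\sigma$, and Markov's inequality gives the first. ∎

Replacing $(A,B)$ by $(-A,-B)$ changes none of $\Gamma_t$, $D$, $\mu$, $\nu$ and $\chi$. In matrix estimates we may therefore assume that $\|A-I\|_2\le\|A+I\|_2$. Put $\ell_0=\max\{1,\lfloor1/(8D)\rfloor\}$, so that $\ell_0\ge1/(16D)$.

**Lemma 4.** *If $j\le1/(8D)$, then $jD/2\le\|A^j-I\|_2\le2jD$. Moreover,*
$$\tfrac\ell2I\preceq\Gamma_\ell\preceq2\ell I\quad\text{for }\ell\le\ell_0,\qquad\qquad\lambda_\ell\ge\tfrac1{32}\min\{\ell,1/D\}\quad\text{for all }\ell.$$

*Proof.* If $1\le j\le1/(8D)$, then $D=\|A-I\|_2$, and the binomial expansion gives $\|A^j-I-j(A-I)\|_2\le(jD)^2$. This proves the first claim, and shows that the singular values of $A^j$ lie in $[3/4,5/4]$. Now sum over $j$ and use the monotonicity of $\Gamma_\ell$ in $\ell$. ∎

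## B Proof of Theorem 1

We use two lemmas, proved below, and Theorem 3(a), proved in Appendix D.

**Lemma 5.** *For all $B,B',r$ and $x$, we have $W_r(B,B';0)\le2W_r(B,B';x)$.*

**Lemma 6.** *Let $\ell\le\min\{\ell_0,m/2\}$ be dyadic, and suppose that $\mu_{j,m/2}(A,B)\le1/16$ for all dyadic $j\le\ell$. Then $\|B-A\|_F\le3\mu_{\ell,m/2}/\sqrt{\ell\lambda_{m/2}}$.*

**The true system passes.** Choose $A'\in\mathcal M$ with $\mathrm{TV}(P^T_{A^*},P^T_{A'})\le\delta$. Consider the event
$$\mathcal E=\{Z_r(A',B';x)\le0.01\text{ for all }r\le m\text{ and all }B'\in\mathcal M\setminus\{A'\}\},$$
which concerns only the clean trajectory.

Under $P^T_{A'}$, the summands of $Z_r(A',B';x)$ with $t$ in a fixed residue class modulo $m$ are martingale differences. Each has conditional range at most one. The Azuma–Hoeffding inequality and a union bound over residues, levels and $B'$ give
$$P^T_{A'}(\mathcal E^c)\le m^2|\mathcal M|\exp(-2\cdot10^{-4}N/m)\le m^2|\mathcal M|e^{-2H}\le\delta.$$
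Thus $P^T_{A^*}(\mathcal E)\ge1-2\delta$. We work on $\mathcal E$ from now on.

A summand whose starting state is corrupted changes by at most $2$. Any other summand changes by at most $1/r$ for each corrupted state in its window. Each state lies in at most $m$ windows, so for $r\le m$,
$$|Z_r(A',B';\tilde x)-Z_r(A',B';x)|\le\frac{2\epsilon T+m\epsilon T/r}{N}\le\frac{6\epsilon m}r.$$
Put $r^*=\lfloor600\epsilon m\rfloor+1$. If $r^*>m$, then (i) is trivial. Otherwise $A'$ passes at every level in $[r^*,m]$. By minimality of $\hat r(\widehat A)$, so does $\widehat A$.

**Two systems that pass are confusable.** Suppose that $\widehat A\ne A'$. In the sum $Z_{r^*}(A',\widehat A;\tilde x)+Z_{r^*}(\widehat A,A';\tilde x)$, the observed values of $f$ cancel. By (2.2) and Lemma 5,
$$0.04\ \ge\ \frac1N\sum_{t<N}W_{r^*}(A',\widehat A;\tilde x_t)-0.01\ \ge\ \tfrac12W_{r^*}(A',\widehat A;0)-0.01.$$
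So $W_{r^*}(A',\widehat A;0)\le0.1$, which also holds if $\widehat A=A'$. An optimal coupling therefore has $\mathbb P(d_H\ge r^*)\le0.1$. Glue it to a maximal coupling of $P^m_{A^*}$ and $P^m_{A'}$. Since $0.1+\delta\le1/4$, this proves (i).

**The final bound.** Take $A=A^*$ and $B=\widehat A$. By (i) and Theorem 3(a),
$$\mu_{j,m/2}\le C(\epsilon+\sqrt{j/m})\le1/16\qquad\text{for }j\le c'm,$$
where $c'$ is a small universal constant. Let $\ell$ be the largest dyadic number not exceeding $\min\{\ell_0,c'm\}$. It exists because $T\ge CH$, and it satisfies $1/\ell\lesssim D+1/m$. Lemma 6 gives
$$\|\widehat A-A^*\|_F\lesssim\frac{\epsilon/\sqrt\ell+1/\sqrt m}{\sqrt{\lambda_{m/2}}}\lesssim\frac{\epsilon\sqrt D+1/\sqrt m}{\sqrt{\lambda_{m/2}}}.$$
Since $m\asymp T/H$, this is (1.2). ∎

### B.1 Proof of Lemma 5

Let $(X,Y)$ be an optimal coupling of $P^m_{B,x}$ and $P^m_{B',x}$, and let $(X',Y')$ be an independent copy. The paths are Gaussian, and the initial state affects only their means. Hence $(X-X')/\sqrt2$ and $(Y-Y')/\sqrt2$ have laws $P^m_B$ and $P^m_{B'}$. Their Hamming distance is at most $d_H(X,Y)+d_H(X',Y')$. The claim follows because $z\mapsto\min\{1,z/r\}$ is increasing and subadditive. ∎

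### B.2 Proof of Lemma 6

Write $E_j=B^j-A^j$ and $\lambda=\lambda_{m/2}$. Lemma 4 gives $\lambda\ge\ell/2$ and, for dyadic $j\le\ell$,
$$\|E_j\|_F\le\sqrt{2j/\lambda}\ \mu_{j,m/2}\le\tfrac18\sqrt{j/\ell}.\tag{B.1}$$
For $j\le\ell/2$ it also gives $\|A^j-I\|_2\le j/(4\ell)$. From the identity
$$E_{2j}=2E_j+(A^j-I)E_j+E_j(A^j-I)+E_j^2$$
we obtain
$$\|E_{2j}\|_F\ge2\|E_j\|_F\Big(1-\frac j{4\ell}-\frac1{16}\sqrt{j/\ell}\Big).$$
Over dyadic $j\le\ell/2$, the subtracted terms sum to less than $1/2$. Hence $\|E_\ell\|_F\ge\frac\ell2\|E_1\|_F$. Combine this with the first inequality in (B.1) at $j=\ell$. ∎

## C Proof of Theorem 2

Let $\lambda=\lambda_{2T}$, and let $v$ be a unit vector with $v^\top\Gamma_{2T}v=\lambda$.

**Lemma 7.** *Suppose that $\rho(A)\le1$, $DT\ge1$ and $0\le\theta\le c$. There is a matrix $B$ with $\rho(B)\le1$ such that*
$$\|B-A\|_2\ge\tfrac18\theta\sqrt{D/\lambda},\qquad\qquad\mu_{\ell,T}(A,B)\le C\chi\theta\sqrt{\log_2(2\ell)}\quad\text{for }1\le\ell\le T.$$

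It suffices to find one alternative for each of the two terms in Theorem 2.

For the first term, take $B=A+vv^\top/(2\sqrt{T\lambda})$. Then $\mathrm{KL}(P_A^T\|P_B^T)\le1/8$, so the clean laws are already within total variation $1/4$.

If $DT<1$, the first term dominates. Otherwise apply Lemma 7 with $\theta=c'\epsilon/(\chi\Lambda^{3/2})$ for a small constant $c'$, followed by Theorem 3(b). For oblivious adversaries, take $\theta=c'\epsilon/(\chi\log^2T)$ and use Theorem 3(c). ∎

### C.1 Proof of Lemma 7

Lemma 4 gives $\lambda D\ge1/32$. Put $a=v^\top Av$.

**Case 1: $\|A-aI\|_2\ge D/4$.** Choose a unit vector $u$ with $\|(A-aI)u\|_2\ge D/4$, and set
$$\kappa=\frac\theta{\sqrt{D\lambda}}\le6\theta,\qquad S=I+\kappa uv^\top,\qquad B=S^{-1}AS.$$
Then $\rho(B)=\rho(A)$ and
$$B^\ell-A^\ell=\kappa S^{-1}(A^\ell uv^\top-uv^\top A^\ell).\tag{C.1}$$
In particular $(B-A)v=\kappa S^{-1}(A-aI)u$. So $\|B-A\|_2\ge\kappa D/8$, as required.

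Call $\ell\le T$ *short* if $\ell\le1/(8D)$, and *long* otherwise. For long lags, Lemma 4 gives $\|\Gamma_\ell^{-1/2}\|_2\le C\sqrt D$. Let $S_\ell=\Gamma_\ell^{-1/2}S\Gamma_\ell^{1/2}$. Then
$$\|S_\ell-I\|_F=\kappa\|\Gamma_\ell^{-1/2}u\|_2\|\Gamma_\ell^{1/2}v\|_2\le C\theta,\tag{C.2}$$
because the middle expression is at most $2\kappa$ for short lags and at most $C\kappa\sqrt{D\lambda}$ for long lags. In particular $\|S_\ell^{-1}\|_2\le2$.

*The mean part.* By (C.1) and (C.2), it is at most
$$2\kappa\big\|\Gamma_\ell^{-1/2}(A^\ell uv^\top-uv^\top A^\ell)\Gamma_T^{1/2}\big\|_F.\tag{C.3}$$
We use $\|v^\top\Gamma_T^{1/2}\|_2\le\sqrt\lambda$ in both ranges of $\ell$.

For a short lag, we may replace $A^\ell$ in (C.3) by $E=A^\ell-I$, which has norm at most $2\ell D$. Since $E$ commutes with $A$,
$$\|v^\top E\Gamma_T^{1/2}\|_2^2=\sum_{j<T}\|v^\top A^jE\|_2^2\le\|E\|_2^2\,\lambda.$$
So (C.3) is at most $C\kappa\,\ell^{-1/2}\,\ell D\sqrt\lambda=C\theta\sqrt{\ell D}\le C\theta$.

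For a long lag, we have $\|v^\top A^\ell\Gamma_T^{1/2}\|_2^2\le v^\top\Gamma_{T+\ell}v\le\lambda$. For $1\le j\le\ell_0\le\ell$ we also have $\|A^j\|_2\le\max\{5/4,\|A\|_2\}\le2\chi$, and hence
$$A^\ell(A^\ell)^\top\preceq4\chi^2A^{\ell-j}(A^{\ell-j})^\top.$$
Summing over $j$ gives $\|\Gamma_\ell^{-1/2}A^\ell\|_2\le2\chi/\sqrt{\ell_0}\le8\chi\sqrt D$. So (C.3) is at most $C\chi\kappa\sqrt{D\lambda}=C\chi\theta$.

*The covariance part.* Write $SS^\top=I+q_1w_1w_1^\top+q_2w_2w_2^\top$, with unit vectors $w_i$ and $|q_i|\le3\kappa$. Then
$$\Gamma_\ell^{-1/2}\Gamma_\ell(B)\Gamma_\ell^{-1/2}=S_\ell^{-1}(I+q_1G_1+q_2G_2)S_\ell^{-\top},$$
where
$$G_i=\sum_{j<\ell}\Gamma_\ell^{-1/2}A^jw_iw_i^\top(A^j)^\top\Gamma_\ell^{-1/2}.$$
Since $0\preceq G_i\preceq I$, we have $\|G_i\|_F^2\le\operatorname{Tr}G_i\le n$.

For a second bound, let $M=\max_{0\le t\le T}\|A^t\|_2$. For $0\le h\le j<\ell$ we have $A^j(A^j)^\top\preceq M^2A^h(A^h)^\top$. Summing over $h$ gives $\|\Gamma_\ell^{-1/2}A^j\|_2^2\le M^2/(j+1)$. Therefore $\operatorname{Tr}G_i\le M^2\log_2(2\ell)$.

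The two bounds give $\|G_i\|_F\le\chi\sqrt{\log_2(2\ell)}$. Together with (C.2), this bounds the covariance part by $C\chi\theta\sqrt{\log_2(2\ell)}$.

**Case 2: $\|A-aI\|_2<D/4$.** Here $|a\pm1|\ge3D/4$, while $|a|\le\rho(A)+D/4\le1+D/4$. Hence $|a|\le1-3D/4$ and $\|A\|_2\le1-D/2$. This gives $\Gamma_T\preceq(2/D)I$.

Take $B=A+\theta Dvv^\top$. Then $\|B\|_2\le1-D/4$ and $\|B-A\|_2=\theta D\ge\theta\sqrt{D/(32\lambda)}$. Telescoping gives
$$\|B^j-A^j\|_F\le\theta Dj(1-D/4)^{j-1}.$$
By Lemma 4, the mean part is at most
$$C\theta\,\frac{D\ell\,e^{-D\ell/4}}{\sqrt{\min\{D\ell,1\}}}\le C\theta.$$
Also
$$\|\Gamma_\ell(B)-\Gamma_\ell\|_F\le2\sum_{j<\ell}\|B^j-A^j\|_F\le C\theta\min\{\ell,1/D\}.$$
By Lemma 4 again, the covariance part is at most $C\theta$. ∎

## D Proof of Theorem 3

Throughout, $X\sim P_A^m$ and $Y\sim P_B^m$, with $X_0=Y_0=0$.

### D.1 Proof of part (a)

Let $h(x)=\mathrm{TV}(Q_A^\ell(x),Q_B^\ell(x))$. Let $\phi_x$ be the indicator of the set on which the density of $Q_B^\ell(x)$ exceeds that of $Q_A^\ell(x)$. Put $\mathcal I=\{m/2,\dots,3m/4-1\}$ and
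$$U_A(y)=\frac4m\sum_{t\in\mathcal I}\big[\phi_{y_t}(y_{t+\ell})-Q_A^\ell(y_t)\phi_{y_t}\big].$$
Define $U_B$ in the same way, with $Q_B^\ell$ in place of $Q_A^\ell$. Then $U_A(y)-U_B(y)=\frac4m\sum_{t\in\mathcal I}h(y_t)$.

The summands of $U_A(X)$ are centered and bounded by one. They are uncorrelated when their indices differ by at least $\ell$. Hence $\mathbb EU_A(X)^2\le8\ell/m$, and likewise $\mathbb EU_B(Y)^2\le8\ell/m$. Changing one state changes $U_B$ by at most $16/m$.

Couple $X$ and $Y$ as in Definition 1. By Chebyshev's inequality, there is an event $\mathcal F$ of probability at least $1/2$ on which
$$\frac4m\sum_{t\in\mathcal I}h(X_t)\le|U_A(X)|+|U_B(Y)|+16\epsilon\le16\big(\epsilon+\sqrt{\ell/m}\big)=:\theta.$$
Some $t\in\mathcal I$ therefore has $\mathbb E[h(X_t)\mathbf 1_{\mathcal F}]\le\theta$. For this $t$, Markov's inequality gives $\mathbb P(h(X_t)\le4\theta)\ge1/4$.

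Since $\theta$ is small, Lemma 2 shows that the covariance part is at most $C\theta$. It also shows that $G=\Gamma_\ell^{-1/2}(B^\ell-A^\ell)X_t$ satisfies $\mathbb P(\|G\|_2\le C\theta)\ge1/4$. Lemma 3 then gives $\mathbb E\|G\|_2^2\le C\theta^2$. The covariance of $X_t$ is $\Gamma_t\succeq\Gamma_{m/2}$, so this bounds the mean part. ∎

### D.2 Proof of part (b)

Write $\mu_\ell=\mu_{\ell,m}$. If $\mu_\ell\le1/2$, Lemma 2 gives
$$\mathbb E\,\mathrm{KL}\big(Q_A^\ell(X_t)\,\|\,Q_B^\ell(X_t)\big)\le\mu_\ell^2\qquad\text{for }t\le m.\tag{D.1}$$
A *node at lag $\ell$* is an interval $[t,t+2\ell]\subset[0,m]$, with $\ell$ dyadic and $t$ a multiple of $2\ell$. Given the values at its endpoints, let $\alpha$ and $\beta$ be the conditional laws of the midpoint under $A$ and under $B$.

Apply the chain rule to $(X_{t+\ell},X_{t+2\ell})$ given $X_t$, in both orders. With (D.1), this yields
$$\mathbb E\,\mathrm{KL}(\alpha\|\beta)\le2\mu_\ell^2,\tag{D.2}$$
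where both laws are evaluated at the endpoints $(X_t,X_{t+2\ell})$.

**Lemma 8.** *Suppose that $\mu_\ell\le1/2$ for all dyadic $\ell<K$. Every coupling of the skeletons $(X_{jK})_{j\le m/K}$ and $(Y_{jK})_{j\le m/K}$ extends to a coupling of the paths with*
$$d_H(X,Y)\le2K\,\#\{j:X_{jK}\ne Y_{jK}\}+\Xi,\qquad\text{where }\Xi\ge0\text{ and }\ \mathbb E\,\Xi\le m\sum_{\ell<K\text{ dyadic}}\mu_\ell.$$

By the definition of $K$, every dyadic $\ell<K$ satisfies $\ell<\epsilon^2m$. The hypothesis of (b) therefore gives $\sum_{\ell<K}\mu_\ell\le5c\epsilon$. It remains to couple the skeletons.

Suppose first that $K\ge\epsilon^2m$. Then $\mu_K\le2c\sqrt{K/m}$. By (D.1), the relative entropy of the skeletons is at most $(m/K)\mu_K^2\le4c^2$. So they can be made equal with probability at least $1-2c$. Lemma 8 and Markov's inequality give $\mathbb P(d_H>\epsilon m)\le7c\le1/4$.

Otherwise $\nu_K(A)\le\epsilon^2$ and $\mu_K\le2c\epsilon$. Since $\frac12\Gamma_K\preceq\Gamma_K(B)\preceq\frac32\Gamma_K$ and $\Gamma_K\preceq\Gamma_m$, we have
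$$\nu_K(B)\le\sqrt3\,(\nu_K(A)+\mu_K).$$
The whitened skeleton $\Gamma_K^{-1/2}X_{jK}$ has standard Gaussian innovations, and its transition matrix has Frobenius norm $\nu_K(A)\le1/2$. Its covariance is thus at most $\frac43I$, and
$$\mathbb E\,\mathrm{TV}\big(Q_A^K(X_{jK}),Q_A^K(0)\big)\le\nu_K(A).$$
The same holds for $Y$ with $B$ in place of $A$. Also $\mathrm{TV}(Q_A^K(0),Q_B^K(0))\le\mu_K$.

Couple the skeletons maximally, one step at a time. By the triangle inequality, each skeleton point disagrees with probability at most $\nu_K(A)+\nu_K(B)+\mu_K\le Cc\epsilon$. Lemma 8 gives $\mathbb E\,d_H\le Cc\epsilon m$, and Markov's inequality completes the proof. ∎

### D.3 Proof of Lemma 8

Process the nodes at lags $K/2,K/4,\dots,1$, in that order. At each node, draw the midpoint of each path from its own conditional law given its own endpoints, using a maximal coupling of these two laws. By the Markov property, both paths have the correct distribution.

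Call a node a *fault* if the paths agree at both its endpoints but not at its midpoint. By (D.2) and Pinsker's inequality, a node at lag $\ell$ is a fault with probability at most $\mu_\ell$. Let $\Xi$ be the total length of the faults. There are $m/(2\ell)$ nodes at lag $\ell$, each of length $2\ell$, which gives the bound on $\mathbb E\,\Xi$.

A disagreeing skeleton point and the interiors of its adjacent intervals contain fewer than $2K$ times. Any other disagreement lies in a skeleton interval whose endpoints agree. Bisect that interval repeatedly towards the disagreement. The first node met whose midpoints differ is a fault, and it contains the disagreement. ∎

### D.4 Proof of part (c)

We may assume that $\epsilon>0$. Let $\bar\mu=c\epsilon/\log^{3/2}m$ and $p=\epsilon/(50\log_2m)$. For every dyadic $\ell\le m$ we have $\frac12\Gamma_\ell\preceq\Gamma_\ell(B)\preceq\frac32\Gamma_\ell$. Hence $\mu_{\ell,m}(B,A)\le2\bar\mu$, and the argument below applies to $A$ and $B$ alike. We describe it for $A$.

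Mark each node independently with probability $p$, independently of the trajectory. Let $\mathcal S$ be the union of the interiors of the marked nodes. Then $\mathbb E|\mathcal S|\le pm\log_2m$, so $\mathbb P(|\mathcal S|>\epsilon m)\le0.02$.

Call a node *bad* for given endpoint values if $\mathrm{TV}(\alpha,\beta)>p$. The laws $\alpha$ and $\beta$ are Gaussian, with fixed covariances and with means linear in the endpoints. Along the clean path, $\mathrm{KL}(\alpha\|\beta)$ is therefore a nonnegative constant plus the squared norm of a centered Gaussian vector. Its mean is at most $8\bar\mu^2$ by (D.2). By Lemma 3 and Pinsker's inequality, the node is bad with probability at most
$$2\exp\big(-p^2/(16\bar\mu^2)\big)\le0.02/m.$$
So with probability at least $0.98$, the clean path has no bad node.

Define the probability density $q=\max\{\alpha,\beta\}/(1+\mathrm{TV}(\alpha,\beta))$, which is symmetric in $A$ and $B$. At a node that is not bad, $q\ge(1-p)\alpha$. Keep $X_0$ and $X_m$, and produce the other states from the largest node to the smallest as follows.

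- If the node is bad, or has a marked or bad ancestor, draw its midpoint afresh from $q$.
- Otherwise, if it is marked, draw its midpoint from $(q-(1-p)\alpha)/p$.
- Otherwise, keep the true midpoint.

In the last two cases the endpoints are true states, and no interior state has been examined. The true midpoint then has conditional law $\alpha$. Averaging over the mark shows that every output midpoint has conditional law $q$. So the output depends on the system only through the law of its last state, and the outputs for $A$ and $B$ are within total variation $\bar\mu$.

The procedure alters a state outside $\mathcal S$ only if the clean path has a bad node. The oblivious adversary makes only the alterations inside $\mathcal S$, and does nothing if $|\mathcal S|>\epsilon m$. This changes each output law by at most $0.04$. The total distance is at most $0.08+\bar\mu\le1/4$. ∎

## E Proof of Theorem 4

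We use the following result of Diakonikolas et al. (2019). Given $\mathrm{poly}(d,1/\epsilon,\log(1/\delta'))$ samples of $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, of which an $\epsilon$-fraction is adaptively replaced, a polynomial-time algorithm returns $\widehat\Sigma$ such that, with probability at least $1-\delta'$,
$$\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F\lesssim\epsilon\log(1/\epsilon).$$
Write $A=A^*$, $\Gamma=\Gamma_\infty$, $\lambda=\lambda_\infty$ and $\theta=C\epsilon\log(1/\epsilon)$. We may assume that $12\theta\le1/200$.

**Estimating the powers.** Fix a dyadic $\ell\le J$, and let $g=\lceil CJ^2\log(nT/\delta)\rceil$. For each offset $0\le r<g$, collect the pairs $(x_t,x_{t+\ell})$ with $t=r+ig$ and $1\le i\le\lfloor T/g\rfloor-2$.

By (3.1) and Lemma 2, the law of $x_t$ given the earlier pairs is within expected total variation $\sqrt{2n}\,e^{-g/(4J^2)}$ of $\mathcal N(0,\Gamma)$. Each collection is therefore within $\delta/T^3$ of an i.i.d. sample of the stationary pair. At most $2\epsilon T$ pairs are corrupted in total, so at least three quarters of the collections have a corrupted fraction of at most $16\epsilon$.

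Run the covariance estimator on every collection, at level $16\epsilon$ and with $\delta'=\delta/T^3$. With probability at least $1-\delta$, it succeeds on all these lightly corrupted collections, for all $\ell$.

In the coordinates $\big(\Gamma^{-1/2}x_t,\ \Gamma_\ell^{-1/2}(x_{t+\ell}-A^\ell x_t)\big)$, the stationary covariance is $I$. A successful estimate is $I+E$ with $\|E\|_F\le\theta$. Hence
$$\big\|\Gamma_\ell^{-1/2}(\widehat\Sigma_{21}\widehat\Sigma_{11}^{-1}-A^\ell)\Gamma^{1/2}\big\|_F=\|E_{21}(I+E_{11})^{-1}\|_F\le2\theta.$$
Among the $g$ matrices $\widehat\Sigma_{21}\widehat\Sigma_{11}^{-1}$, let $F_\ell$ minimize the median Frobenius distance to the others. This selection loses at most a factor three, so
$$\|F_\ell-A^\ell\|_F\le6\theta\sqrt{\|\Gamma_\ell\|_2/\lambda}.\tag{E.1}$$

**Choosing the lag.** Changing the signs of $F_1$, $A$ and the output if necessary, assume that $\|F_1-I\|_2\le\|F_1+I\|_2$. Say that lag $j$ *fails* if $\|F_j-I\|_2>1/50$. If lag $1$ fails, then $D\ge1/100$, and $\widehat A=F_1$ satisfies the theorem by (E.1).

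Otherwise $D=\|A-I\|_2\le1/40$. Also $D\ge1-\rho(A)\ge1/J$, so $F_j$ has been computed for every dyadic $j\le1/(8D)$. For these $j$, Lemma 4 and (E.1) give $\|F_j-A^j\|_F\le12\theta$, and therefore
$$\frac{jD}2-\frac1{200}\le\|F_j-I\|_2\le2jD+\frac1{200}.$$
Thus the dyadic lag with $1/16<jD\le1/8$ fails, and no lag with $jD\le1/200$ does. Let $2\ell$ be the first dyadic lag that fails. Then $1/400\le\ell D\le1/16$.

**Taking the root.** Return
$$\widehat A=\sum_{i\ge0}\binom{1/\ell}{i}(F_\ell-I)^i,$$
a series that converges geometrically. Since $|\binom{1/\ell}{i}|\le1/(\ell i)$ for $i\ge1$, the map $Z\mapsto(I+Z)^{1/\ell}$ is $(2/\ell)$-Lipschitz in Frobenius norm on $\{\|Z\|_2\le1/2\}$. Because $\ell D\le1/16$, composition of absolutely convergent power series shows that it sends $A^\ell-I$ to $A$. By (E.1) and Lemma 4,
$$\|\widehat A-A\|_F\le\frac2\ell\cdot6\theta\sqrt{\frac{2\ell}\lambda}\lesssim\theta\sqrt{\frac D\lambda}.\qquad∎$$
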